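# When Does the Optimal State-of-Charge Range of a Frequency-Control Battery Collapse to a Point?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lossy battery that sells primary frequency control is best operated by steering its state of charge into a fixed range. Zhang, Zhao, Tang and Low found that, at a given capacity, this range shrinks to a point when the failure penalty is large. We ask whether it still does so when the capacity is optimized too. We use their i.i.d. model with long-run average cost, a penalty at least $2/\eta^2$ times the electricity price ($\eta$ is the efficiency), and enough recharging power to offset the mean drift. For excursion energies that satisfy a Cramér–Lundberg condition, we locate both ends of the range up to an additive constant independent of prices and capacity. This identifies a critical capacity for collapse, logarithmic in the penalty. Under the same condition and a linear capital cost, the width of the range at the optimal capacity, in energy units, is independent of the penalty up to such a constant. For strongly subexponential energies, that width instead tends to infinity with the penalty.

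## Nomenclature

| Symbol | Meaning |
|---|---|
| $c_e,\ c_p$ | electricity price, penalty rate |
| $\lambda$ | capital cost per unit of capacity per stage |
| $\eta,\ B$ | efficiency, energy capacity ($E_{max}$ in [1]) |
| $U_n$ | energy that can be moved in the $n^{th}$ $I$ interval |
| $X_n$ | change of stored energy requested in the $n^{th}$ $J$ interval |
| $d,\ \sigma^2$ | mean and variance of $X_n$ |
| $[a,b]$ | optimal range in energy units |
| $m,\ h$ | width $b-a$, headroom $B-b$ |
| $w$ | round-trip loss $c_e(1/\eta-\eta)$ |
| $g(B)$ | minimum average operating cost per stage |
| $v,\ \kappa$ | marginal values of stored energy and of capacity |

## I. Introduction

Primary frequency control (PFC) corrects imbalances in a power system within seconds of the frequency leaving a dead band. A battery energy storage system (BESS) is fast enough for this service, but it fails when it runs empty or full. Its owner therefore decides how large a battery to buy, and how to adjust its state of charge (SoC) between frequency excursions. Both decisions have been studied numerically on frequency data [2], [3].

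Zhang, Zhao, Tang and Low [1] gave an analytical treatment. They showed that the optimal control steers the SoC into a fixed range $[\pi^*_{low},\pi^*_{high}]$, and that the operating cost is convex and decreasing in the capacity. They also found that the two ends merge when the penalty dominates the electricity price, and concluded that one target suffices in practice.

That conclusion holds the capacity fixed, whereas an owner who faces a higher penalty will buy a larger battery. We ask whether the range of an *optimally sized* battery collapses. To our knowledge, this has not been studied.

Two-threshold policies go back to the cash balance problem [4]. The closest quantitative results concern simpler dynamics. Glasserman [5] used Lundberg exponents to locate base-stock levels under limited production capacity, with one-sided control and no storage limit. Ata, Harrison and Shepp [6] solved drift control of a Brownian motion in a finite buffer, and their integral formula yields a diffusion analogue of our Theorem 1. Buffer size is optimized for a diffusion model in [7], and exponential sizing laws for a battery without trading appear in [8]. In the model of [1], control is two-sided and rate-limited, and one jump can cross the whole range, which couples its two ends. Theorem 3 shows that jumps can change the answer qualitatively.

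Our contributions, for the average cost and under the standing assumptions of Section II, are as follows.

- For light-tailed excursions, we determine the range up to an additive constant, uniformly in the prices and the capacity. As the capacity grows, the SoC range collapses if and only if the capacity is asymptotically at most an explicit multiple of $\ln(c_p/c_e)$.
- For light-tailed excursions and linear capital cost, the width at the optimal capacity is given, up to such a constant, by a formula without $c_p$. If capacity is cheap enough, every single-target design loses a fixed amount per excursion, however large the penalty.
- For strongly subexponential excursions, with the other prices fixed, the width at the optimal capacity diverges as $c_p\to\infty$.

Sections II and III give the model and its optimality equation. Sections IV and V treat control and planning. Section VI evaluates an exactly solvable case, and Section VII concludes.

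## II. System Model

### A. System Timeline

As in [1], stage $n$ consists of an idle interval of length $I_n$, followed by an excursion (a $J$ interval) that requests energy $E_{PFC,n}$. The excursion is an over-frequency event with probability $p_1\in(0,1)$, and an under-frequency event with probability $p_{-1}=1-p_1$. Lengths, energies and signs form independent i.i.d. sequences.

The energy $E_{PFC}$ has a density and a finite mean, which we take as the unit of energy. With efficiency $0<\eta<1$ and power limit $P_{max}$, put
$$U_n=P_{max}I_n,\qquad X_n=\begin{cases}\eta E_{PFC,n}&\text{in an over-frequency event},\\ -E_{PFC,n}/\eta&\text{otherwise}.\end{cases}$$
We assume that $U$ is positive and unbounded, and that $\mathrm EU>|d|$, where $d=\mathrm EX$. The value $U=\infty$, meaning instantaneous recharging, is allowed.

### B. BESS Operation

Write $[t]_l^r=\min(r,\max(l,t))$ and $t^\pm=\max(\pm t,0)$. Let $x_n,y_n\in[0,B]$ be the stored energies at the start and end of $I_n$. Then
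$$|y_n-x_n|\le U_n,\qquad z_{n+1}=y_n+X_n,\qquad x_{n+1}=[z_{n+1}]_0^B .$$
The stage cost of [1] is $\mathrm{cost}_e(y_n-x_n)+\mathrm{cost}_p(x_{n+1}-z_{n+1})$, where
$$\mathrm{cost}_e(t)=\max(\beta_1t,\beta_2t),\qquad \mathrm{cost}_p(t)=\max(\beta_0t,\beta_3t),$$
$$\beta_0=\eta c_p,\qquad\beta_1=c_e/\eta,\qquad\beta_2=\eta c_e,\qquad\beta_3=-c_p/\eta .$$
Throughout, $c_e>0$ and $c_p\ge2c_e/\eta^2$. Put $w_-=\beta_0-\beta_1$, $w=\beta_1-\beta_2$ and $w_+=\beta_2-\beta_3$.

Positive constants $c,C$ may change from line to line. They, and the constants implied by $O(1)$ and by $\asymp$ (equality up to constant factors), depend only on $\eta$, $p_1$ and the laws of $E_{PFC}$ and $U$. **They do not depend on $c_e$, $c_p$, $\lambda$ or $B$.** For example, $w\asymp c_e$ and $w_\pm\asymp c_p$.

### C. Excursion Energies

We consider two classes of distributions.

**(L) Light tails.** There are $\gamma_-,\gamma_+>0$ and $M<\infty$ such that
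$$\mathrm Ee^{\gamma_\pm(\pm X-U)}=1,\qquad \mathrm E\big[e^{\gamma_\pm(\pm X-t)};\ \pm X>t\big]\le M\Pr\{\pm X>t\}\quad(t\ge0).\tag{1}$$
The second condition bounds the overshoot of any excursion across any level. For finite $U$, (L) holds for gamma and phase-type energies. It also holds for bounded energies if $\Pr\{\pm X>U\}>0$.

Under (L), $\mathrm Ee^{\pm\gamma_\pm X}>1$. If $d\ne0$, convexity gives a unique nonzero $\theta\in(-\gamma_-,\gamma_+)$ with $\mathrm Ee^{\theta X}=1$, and $\theta d<0$. If $d=0$, set $\theta=0$.

**(H) Heavy tails.** The tail $\tilde F$ of $E_{PFC}$ is positive and belongs to the strongly subexponential class $\mathcal S^*$ of [9]. For unit mean, this says that $\int_0^t\tilde F(t-r)\tilde F(r)\,dr\sim2\tilde F(t)$. Lognormal and finite-mean Pareto laws are examples.

## III. Problem Formulation

A stage lasts seconds or minutes, while a battery lasts years. We therefore let $g(B)$ be the least long-run expected cost per stage. The planning problem is
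$$\min_{B\ge0}\ \lambda B+g(B),\qquad\lambda>0.\tag{2}$$

We work with the marginal value of stored energy. For a nonincreasing $v:\mathbb R\to[\beta_3,\beta_0]$, let $u(y)=\mathrm Ev(y+X)$. This function is continuous because $X$ has a density. Let $\bar u$ equal $\beta_0$ left of $0$, $u$ on $[0,B]$, and $\beta_3$ right of $B$. Put
$$\zeta(x,t)=\max\Big\{\bar u(x+t),\ \min\big\{\bar u(x-t),\,[u(x)]_{\beta_2}^{\beta_1}\big\}\Big\}.\tag{3}$$
Let $\mathcal Tv$ equal $\beta_0$ left of $0$, $\mathrm E\zeta(x,U)$ on $[0,B]$, and $\beta_3$ right of $B$. Finally, put
$$a=\big[\inf\{y:u(y)\le\beta_1\}\big]_0^B,\qquad b=\big[\sup\{y:u(y)\ge\beta_2\}\big]_0^B,\qquad Y(x,t)=\big[[x]_a^b\big]_{x-t}^{x+t}.$$
The policy $y_n=Y(x_n,U_n)$ moves towards $[a,b]$ at full power and needs no advance knowledge of $I_n$. Call $B$ *regular* if $u(B)\le\beta_1$ and $u(0)\ge\beta_2$. Otherwise $a=b\in\{0,B\}$.

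**Proposition 1.** *The operator $\mathcal T$ has a largest fixed point $v$, and for this $v$ the following hold.*

*(a) The policy $Y$ attains $g(B)$.*

*(b) Both $a$ and $b$ are nondecreasing and 1-Lipschitz in $B$. The function $g$ is continuous, and $g\ge g_\infty:=\mathrm{cost}_e(-d)$.*

*(c) There is a constant $B_0\ge1$ such that every $B\ge B_0$ is regular.*

The proof is in Appendix A. Part (a) is the average-cost form of [1, Theorem 1], and (b) shows that (2) has a minimizer.

We call this $[a,b]$ the optimal range, so that $\pi^*_{low}=a/B$ and $\pi^*_{high}=b/B$. The width $m=b-a$ and the headroom $h=B-b$ are also 1-Lipschitz in $B$. For regular $B$, (3) gives $\zeta(x,t)=u(Y(x,t))$, and hence
$$\begin{gathered}v(x)=\mathrm Eu(Y(x,U))\ \text{ on }[0,B],\qquad v=u\in[\beta_2,\beta_1]\ \text{ on }[a,b],\\ v\ge\beta_1\ \text{ left of }a,\qquad v\le\beta_2\ \text{ right of }b,\\ v(a)=\beta_1\ \text{ if }a>0,\qquad v(b)=\beta_2\ \text{ if }b<B.\end{gathered}\tag{4}$$

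Only part (b) uses the maximality of $v$. Each estimate below therefore has a *mirror image* under $x\mapsto B-x$, $X\mapsto-X$, $\beta_i\mapsto-\beta_{3-i}$.

*Remark 1.* Suppose the density of $E_{PFC}$ is positive on $(0,\infty)$. On functions with the prescribed values outside $[0,B]$, $\mathcal T$ is then a sup-norm contraction with modulus $\Pr\{|X|\le B\}$. Thus $v$ is unique, and $u$ is strictly decreasing. A discount factor $\alpha$ multiplies $\mathcal Tv$ by $\alpha$ on $[0,B]$, so our range is the limit of the range of [1] as $\alpha\to1$.

## IV. Optimal BESS Control

Under (L), define
$$\Gamma=\frac1{\gamma_-}+\frac1{\gamma_+},\qquad B_c=\Gamma\ln\frac{c_p}{c_e},$$
$$L_\pm(t)=1+\int_0^te^{\mp\theta r}dr,\qquad D(t)=t+\frac{\ln L_-(t)}{\gamma_-}+\frac{\ln L_+(t)}{\gamma_+}.$$
On $[0,\infty)$, the functions $\ln L_\pm$ are Lipschitz, $D(0)=0$, and $1\le D'\le C$. The next theorem shows that $B_c$ is a critical capacity. Up to $B_c$, essentially all capacity goes to the two safety margins $a$ and $h$. Beyond it, the range opens at a linear rate.

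**Theorem 1.** *Assume (L), and let $\bar m=D^{-1}\big((B-B_c)^+\big)$. For every $B\ge0$,*
$$m=\bar m+O(1),$$
$$\gamma_-a=\frac{\min(B,B_c)}\Gamma+\ln L_-(\bar m)+O(1),\qquad \gamma_+h=\frac{\min(B,B_c)}\Gamma+\ln L_+(\bar m)+O(1).$$
*If the hazard rate of $E_{PFC}$ is bounded away from zero, then also $m\le Ce^{(B-B_c)/\Gamma}$.*

**Corollary 1.** *Assume (L).*

*(a) Along any sequence of prices and capacities with $B\to\infty$, we have $\pi^*_{high}-\pi^*_{low}\to0$ if and only if $\limsup B/B_c\le1$.*

*(b) At fixed prices, as $B\to\infty$,*
$$\pi^*_{low}\to\frac{\theta^+}{\gamma_-+\theta^+},\qquad\pi^*_{high}\to\frac{\gamma_+}{\gamma_++\theta^-}.$$

The proof measures how strongly the penalty is felt at each end of the range. Let
$$\Lambda_-=c_pe^{-\gamma_-a},\qquad\Lambda_+=c_pe^{-\gamma_+h}.$$
For regular $B$ and $y\in[a,b]$, (4) allows us to define
$$A(y)=\mathrm E\big(v(y+X)-v(y)\big)^+=\mathrm E\big(v(y+X)-v(y)\big)^-.$$

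**Lemma 1.** *Assume (L), and let $B$ be regular. For $y\in[a,b]$,*
$$A(y)\ge c\,c_p\max\{e^{-\gamma_-y},e^{-\gamma_+(B-y)}\}.$$

**Proposition 2.** *Assume (L). There is a constant $m_0\ge1$ such that, for regular $B$:*

*(a) if $m\ge m_0$, then $\Lambda_\pm\asymp c_e/L_\pm(m)$;*

*(b) if $m\le m_0$, then $\Lambda_-\asymp\Lambda_+\ge c\,c_e$.*

Both are proved in Appendix B.

*Proof of Theorem 1.* If $B$ is not regular, then $m=0$ and $B<B_0$, and all claims are immediate. Let $B$ be regular.

If $m\ge m_0$, taking logarithms in Proposition 2(a) gives
$$\gamma_-a=\ln\frac{c_p}{c_e}+\ln L_-(m)+O(1),\qquad\gamma_+h=\ln\frac{c_p}{c_e}+\ln L_+(m)+O(1).$$
Hence $B=a+m+h=B_c+D(m)+O(1)$. It follows that $m=\bar m+O(1)$ and $\min(B,B_c)=B_c+O(1)$, which gives the three formulas.

If $m\le m_0$, Proposition 2(b) gives $\gamma_-a=\gamma_+h+O(1)\le\ln(c_p/c_e)+O(1)$. Thus $\gamma_-a$ and $\gamma_+h$ both equal $B/\Gamma+O(1)$, and $B\le B_c+O(1)$. So $\bar m=O(1)$, and the formulas hold again.

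For the last claim, let $f$ be the density of $X$, and let $\mu$ be the measure $-dv$. The hazard bound gives $f(t)\ge c\Pr\{X<t\}$ for $t<0$. Therefore
$$w\ge u(a)-u(b)=\int_a^b\!\!\int f(t-y)\,\mu(dt)\,dy\ge c\int_a^bA(y)\,dy\ge c\,m\,c_pe^{-B/\Gamma}.$$
The last step uses Lemma 1 and $\min\{\gamma_-y,\gamma_+(B-y)\}\le B/\Gamma$. ∎

Corollary 1(a) follows from $\bar m\asymp(B-B_c)^+$. Part (b) follows from $\ln L_\mp(t)=\theta^\pm t+o(t)$.

*Remark 2.* If the two signs are equally likely, losses make $d<0$. Then $\pi^*_{high}\to1$, and $\pi^*_{low}$ has a positive limit that does not depend on prices. The low targets reported for large batteries in [1], with $\alpha=0.9$, do not carry over to the average cost in this case.

## V. Optimal BESS Planning

Under (L), define for $t\ge0$
$$N(t)=\begin{cases}4\sinh^2(\theta t/2)/|\theta d|&d\ne0,\\ 2t^2/\sigma^2&d=0,\end{cases}$$
and put
$$\hat m(\lambda)=N^{-1}(w/\lambda),\qquad\hat a(\lambda)=\frac1{\gamma_-}\ln^+\frac{c_pL_-(\hat m(\lambda))}{c_e+\lambda},\qquad\hat h(\lambda)=\frac1{\gamma_+}\ln^+\frac{c_pL_+(\hat m(\lambda))}{c_e+\lambda}.$$
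All three are nonincreasing in $\lambda$. The penalty does not appear in $\hat m$.

**Theorem 2.** *Assume (L). At every minimizer $B^*$ of (2),*
$$m=\hat m(\lambda)+O(1),\qquad a=\hat a(\lambda)+O(1),\qquad h=\hat h(\lambda)+O(1).$$
*In particular, uniformly in $c_p$,*
$$m=\sigma\sqrt{\frac w{2\lambda}}+O(1)\ \text{ if }d=0,\qquad m=\frac1{|\theta|}\ln^+\frac w\lambda+O(1)\ \text{ if }d\ne0 .$$

For $\lambda\le c_e$, summing the three formulas gives $B^*=B_c+D(\hat m(\lambda))+O(1)$. Up to a constant, a higher penalty moves the optimal capacity and the critical capacity by the same amount. The normalized width $m/B^*$ does tend to zero as $c_p\to\infty$, because the margins grow. This does not make a single target adequate.

**Corollary 2.** *Assume (L). There is a constant $\epsilon>0$ with the following property. If $\lambda\le\epsilon c_e$, then for every $c_p\ge 2c_e/\eta^2$, every capacity and every single target, the total cost per stage exceeds the minimum in (2) by at least $\epsilon c_e$.*

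With heavy tails, a large penalty widens the range.

**Theorem 3.** *Assume (H), and fix $c_e$ and $\lambda$. For any choice of minimizers $B^*$ of (2), the width $m$ at $B^*$ tends to infinity as $c_p\to\infty$.*

The proofs rest on a formula for the marginal value of capacity. Under a range policy, $x_n$ is a Feller chain on a compact interval. It therefore has a stationary version indexed by $n\in\mathbb Z$, which we use from now on.

Inside $[a,b]$, the sequence $z_n$ moves as a free random walk, so it almost surely leaves. Let $\chi_n=1$ if the latest $z_j\notin[a,b]$ with $j\le n$ lies above $b$, and let $\chi_n=0$ otherwise. The frequency of round trips across the range is
$$\nu=\Pr\{\chi_0=0,\chi_1=1\}=\Pr\{\chi_0=1,\chi_1=0\}.$$
Put $\psi_-=(v-\beta_1)^+$, $\psi_+=(\beta_2-v)^+$ and $\kappa=\kappa(B)=\mathrm E\big(v(x_0)-v(z_0)\big)^+$.

**Proposition 3.** *Let $B$ be regular. Without any tail condition,*
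$$g(B')\ge g(B)-\kappa\,(B'-B)\quad\text{for all }B'\ge0,\tag{5}$$
$$\kappa=w\nu+\mathrm E[\psi_-(z_1);\chi_0=1]+\mathrm E[\psi_+(z_1);\chi_0=0],\tag{6}$$
$$\kappa\ge A(a)\Pr\{y_0=a\}.\tag{7}$$

Identity (6) explains the penalty invariance. One more unit of width saves $w$ on every round trip, and the penalty enters only through the overshoots that complete a crossing. Expressing the value of capacity through crossings or shadow prices has precedents in [10] and [11].

**Proposition 4.** *Assume (L). For regular $B$, we have $\kappa>0$ and*
$$m=\hat m(\kappa)+O(1),\qquad a=\hat a(\kappa)+O(1),\qquad h=\hat h(\kappa)+O(1).$$

These propositions are proved in Appendices C and D.

*Proof of Theorem 2.* By (5) with $B'=B^*$ and the optimality of $B^*$,
$$(\lambda-\kappa(B))(B-B^*)\ge0\quad\text{for regular }B.\tag{8}$$
Take $B=B^*+B_0$, so that $\kappa(B)\le\lambda$. Propositions 1(b) and 4 give
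$$m(B^*)\ge m(B)-B_0\ge\hat m(\kappa(B))-C\ge\hat m(\lambda)-C .$$
If $B^*\ge2B_0$, the same argument at $B^*-B_0$ gives $m(B^*)\le\hat m(\lambda)+C$. If $B^*<2B_0$, this bound is trivial. The arguments for $a$ and $h$ are identical. ∎

Corollary 2 and Theorem 3 are proved in Appendices E and F.

## VI. Numerical Results

In one limiting case, not covered by (L), the penalty invariance is exact. The calculation uses memorylessness, as do the closed forms for storage in [12].

**Proposition 5.** *Let $E_{PFC}$ be exponential and $U=\infty$. Put $\theta=-d$, $s(t)=\int_0^te^{\theta r}dr$ and $k=\eta+1/\eta$. Let $m>0$ be the unique solution of*
$$e^{-\theta m}s(m)\big(s(m)+e^{\theta m}/\eta+\eta\big)=w/\lambda,\tag{9}$$
*and let*
$$a=\frac1\eta\ln\frac{kp_{-1}w_-s(m)}w,\qquad h=\eta\ln\frac{kp_1w_+e^{-\theta m}s(m)}w.\tag{10}$$
*If $a,h>0$, which holds for all large $c_p$, then $B^*=a+m+h$ and the optimal range is $[a,a+m]$.*

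The proof is in Appendix G. The table evaluates (9) and (10) for $\eta=0.8$ and $c_e=0.1$ USD/kWh, as in [1], with $p_1=1/2$. We take $\lambda=10^{-4}$ USD/kWh, which spreads 500 USD/kWh over five million excursions. Energies are in units of the mean excursion energy.

| $c_p$ (USD/kWh) | $a$ | $m$ | $h$ | $B^*$ | $[\pi^*_{low},\pi^*_{high}]$ |
|---|---|---|---|---|---|
| 1 | 8.92 | 13.18 | 3.88 | 25.98 | [0.34, 0.85] |
| 10 | 11.99 | 13.18 | 5.68 | 30.84 | [0.39, 0.82] |
| 35 | 13.57 | 13.18 | 6.68 | 33.42 | [0.41, 0.80] |
| 1000 | 17.77 | 13.18 | 9.36 | 40.30 | [0.44, 0.77] |

Even at $c_p/c_e=10^4$, the range covers about a third of the battery. At $c_p=35$, the optimal capital and operating costs total $0.0320$ USD per kWh of requested PFC energy. A single target undoes every excursion at once, and so costs at least $\mathrm E\,\mathrm{cost}_e(-X)=0.0461$. That is 44% more, before any capacity is paid for.

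## VII. Conclusions

For light-tailed excursions and average cost, the SoC range of a large battery collapses only when the capacity is asymptotically at most $\Gamma\ln(c_p/c_e)$. The optimal capacity rises in step with this critical value, which leaves the width independent of the penalty up to a constant. For strongly subexponential excursions, the width at the optimal capacity diverges with the penalty.

The additive constants depend on the efficiency and the distributions, and we have not evaluated them. The rate of divergence in Theorem 3 remains open, as do extensions to correlated excursions and varying prices.

## Appendix A: Proof of Proposition 1

The operator $\mathcal T$ preserves order, maps our class of functions into itself, and commutes with pointwise limits. Its iterates from the constant $\beta_0$ therefore decrease to the largest fixed point.

(a) Let $V(z)=-\int_0^zv$ and $G(y)=\mathrm EV(y+X)$. Then $G$ is convex, $G'=-u$, and $V(z)=V([z]_0^B)+\mathrm{cost}_p([z]_0^B-z)$.

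In (3), if $u(x)>\beta_1$, then $\zeta=\max\{\bar u(x+t),\beta_1\}$. If $u(x)<\beta_2$, then $\zeta=\min\{\bar u(x-t),\beta_2\}$. Otherwise $\zeta=u(x)$. In each case:

- $\zeta$ is a subgradient at $Y-x$ of $\mathrm{cost}_e$ restricted to $[-t,t]$;
- $(\zeta-u(Y))(y'-Y)\ge0$ for all $y'\in[0,B]$.

Hence, for $x',y'\in[0,B]$ with $|y'-x'|\le t$,
$$\mathrm{cost}_e(y'-x')+G(y')\ge\mathrm{cost}_e(Y-x)+G(Y)-\zeta\,(x'-x).$$
So $Y$ is a minimizer, and the expected minimum has subgradient $-v(x)$ at every $x\in[0,B]$. It therefore differs from $V$ by a constant $g$:
$$V(x)+g=\mathrm E\min_{y\in[0,B],\,|y-x|\le U}\{\mathrm{cost}_e(y-x)+G(y)\}.\tag{11}$$
Since $V$ is bounded on $[0,B]$, summing (11) over stages shows that no causal policy has average cost below $g$, and that $Y$ attains it. In particular,
$$g(B)=-\mathrm E\int_0^Xv(y+t)\,dt\qquad(y\in[a,b]).\tag{12}$$

(b) Define $\mathcal T$ in the same way for a general storage interval. It is nondecreasing in both endpoints. Comparing $[0,B]$, $[0,B+\delta]$ and $[\delta,B+\delta]$ gives
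$$v_B(x)\le v_{B+\delta}(x)\le v_B(x-\delta).$$
The same inequalities hold for $u$, which proves the claims about $a$ and $b$. They also give $|V_{B+\delta}-V_B|\le(\beta_0-\beta_3)\delta$, so $g$ is continuous by (11). The stage cost is at least $\beta_i(x_{n+1}-x_n-X_n)$ for $i=1,2$, so $g\ge g_\infty$.

(c) By (3) and Jensen's inequality, $\psi_-=(v-\beta_1)^+$ satisfies
$$\psi_-(x)\le\mathrm E\big(u(x+U)-\beta_1\big)^+\le\mathrm E\psi_-(x+U+X)\qquad(x\ge0).\tag{13}$$
The walk with steps $U+X$ drifts to $+\infty$, where $\psi_-$ vanishes. Let $\Psi(x)$ be the probability that this walk, started at $x$, is ever negative. Optional stopping gives $\psi_-\le w_-\Psi$. Hence
$$u(B)\le\beta_1-p_1w_++w_-\mathrm E\Psi(B+X).$$
Since $\Psi(\infty)=0$ and $w_-\asymp w_+$, this is below $\beta_1$ once $B$ exceeds a constant. The mirror argument gives $u(0)>\beta_2$. ∎

## Appendix B: Proofs of Lemma 1 and Proposition 2

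We use standard facts on random walks from [13].

*Proof of Lemma 1.* Put $\beta=v(y)$ and $\varphi=(v-\beta)^+$. For $0\le x\le y$, (3) gives $\zeta(x,t)-\beta\ge(u(x+t)-\beta)^+$. For every $r$,
$$\mathrm E\varphi(r+X)-(u(r)-\beta)^+=\min\big\{\mathrm E(v(r+X)-\beta)^+,\ \mathrm E(v(r+X)-\beta)^-\big\}\le A(y).$$
Indeed, the first entry of the minimum is nonincreasing in $r$, the second is nondecreasing, and both equal $A(y)$ at $r=y$. Thus
$$\varphi(x)\ge\mathrm E\varphi(x+U+X)-A(y)\qquad(0\le x\le y).$$

Start a walk $W$ with steps $U+X$ at $y$, and let $\rho$ be its exit time from $[0,y]$. This time is at most the first strict ascending ladder epoch, so $\mathrm E\rho\le C$. Optional stopping gives
$$0=\varphi(y)\ge w_-\Pr\{W_\rho<0\}-CA(y).$$
It remains to bound this probability, a cycle-maximum estimate of the type in [14]. The martingale $e^{-\gamma_-(W_n-y)}$ is bounded before $\rho$, so it has mean one at $\rho$. By (1),
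$$0<\mathrm E\big(1-e^{-\gamma_-(U+X)}\big)^+\le\mathrm E\big[e^{-\gamma_-(W_\rho-y)};W_\rho<0\big]\le Me^{\gamma_-y}\Pr\{W_\rho<0\}.$$
Hence $A(y)\ge c\,c_pe^{-\gamma_-y}$. The other bound is the mirror image. ∎

*Proof of Proposition 2.* Lundberg's inequality $\Psi(x)\le e^{-\gamma_-x}$ gives $\psi_-(x)\le w_-e^{-\gamma_-x}$. Also, $\psi_-$ vanishes on $[a,\infty)$. By (1) and symmetry,
$$\begin{aligned}\mathrm E\psi_-(y+X)&\le C\Lambda_-\Pr\{y+X<a\}&&(y\ge a),\\ \mathrm E\psi_+(y+X)&\le C\Lambda_+\Pr\{y+X>b\}&&(y\le b).\end{aligned}\tag{14}$$

Start a walk with steps $X$ at $a$. Let $Z$ be its exit position from $[a,b]$, and let $Q=\Pr\{Z>b\}$. The function $s(t)=\int_0^te^{\theta r}dr$ is harmonic for this walk, so
$$\mathrm E[s(Z-a);Z>b]=\mathrm E[-s(Z-a);Z<a].$$
The right side is at least $\mathrm E[-s(X);X<0]>0$, and at most $C$ by (1). We have $s(m+t)=s(m)+e^{\theta m}s(t)$ and $e^{\theta m}=1+\theta s(m)$. So the left side lies between $Qs(m)$ and $CQL_-(m)$. As $Q\le1$, it follows that $Q\asymp1/L_-(m)$.

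By (4), $v(a)=\mathrm Ev(Z)$, that is,
$$v(a)-\beta_1=\mathrm E\psi_-(Z)-Qw-\mathrm E\psi_+(Z).\tag{15}$$
We claim that
$$c\,c_e\le\Lambda_-L_-(m)\le C(c_e+\Lambda_+),\qquad\Lambda_+\le Ce^{\gamma_+m}\Lambda_-.\tag{16}$$
By (14), $\mathrm E\psi_+(Z)\le CQ\Lambda_+$. If $a>0$, the left side of (15) is zero, and Lemma 1 and (14) give
$$c\max\{\Lambda_-,e^{-\gamma_+m}\Lambda_+\}\le A(a)\le\mathrm E\psi_-(Z)\le C\Lambda_-.\tag{17}$$
Substitution into (15) yields (16).

If $a=0$, the left side of (15) is nonpositive and $\mathrm E\psi_-(Z)\ge p_{-1}w_-\ge c\Lambda_-$. This gives the upper bound on $\Lambda_-L_-(m)$. The other two inequalities hold because $\Lambda_-=c_p$.

Combine (16) with its mirror image. Since $L_\pm\ge1$ and $L_-(m)L_+(m)\ge1+m$,
$$\Lambda_\pm\le Cc_e+\frac{C\Lambda_\pm}{1+m}.$$
For $m\ge m_0$ with $m_0$ large, this gives $\Lambda_\pm\le Cc_e$, and (a) follows from (16) and its mirror image. For $m\le m_0$, these inequalities give (b) directly. ∎

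## Appendix C: Proof of Proposition 3

By (4), the conditional mean of $v(z_{n+1})$ is $u(y_n)$ at the end of $I_n$, and $v(x_n)$ at its start.

For (5), run the optimal policy for capacity $B'$ on the same inputs from stage $0$. Let $\delta x_n=x_n'-x_n$ and $\delta y_n=y'_n-y_n$. The number $v(z_{n+1})$ is a subgradient of $\mathrm{cost}_p$ at $x_{n+1}-z_{n+1}$. By Appendix A, $u(y_n)$ is a subgradient of $\mathrm{cost}_e$ on $[-U_n,U_n]$ at $y_n-x_n$. So the difference of stage costs is at least
$$u(y_n)(\delta y_n-\delta x_n)+v(z_{n+1})(\delta x_{n+1}-\delta y_n).$$
Its expectation is $\mathrm E[v(z_{n+1})\delta x_{n+1}-v(x_n)\delta x_n]$. Summing over stages gives $\sum_n\mathrm E[(v(z_n)-v(x_n))\delta x_n]$, up to bounded end terms.

If $z_n<0$, both factors are nonnegative. If $z_n>B$, the first is nonpositive and the second is at most $B'-B$. Otherwise the first is zero. Each expectation is thus at least $-\kappa(B'-B)$, which proves (5).

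For (6), note that $z_0>B$ forces $\chi_0=1$, and $z_0<0$ forces $\chi_0=0$. By stationarity,
$$\kappa=\mathrm E[\chi_0(v(x_0)-v(z_0))]=\mathrm E[\chi_0(v(z_1)-v(z_0))]=\mathrm E[(\chi_0-\chi_1)v(z_1)].$$
At a downward switch, $v(z_1)=\beta_1+\psi_-(z_1)$. At an upward switch, $v(z_1)=\beta_2-\psi_+(z_1)$. This gives (6).

For (7), let $\varphi=(v-v(a))^+$. Two applications of Jensen's inequality give
$$\mathrm E\varphi(z_1)\ge\mathrm E(u(y_0)-v(a))^++A(a)\Pr\{y_0=a\}\ge\mathrm E\varphi(x_0)+A(a)\Pr\{y_0=a\}.$$
Stationarity gives $\mathrm Ev(z_0)=\mathrm Ev(x_0)$ and $\mathrm E\varphi(z_1)=\mathrm E\varphi(z_0)$. Hence $\mathrm E\varphi(z_1)-\mathrm E\varphi(x_0)\le\mathrm E(v(z_0)-v(x_0))^+=\kappa$. ∎

## Appendix D: Proof of Proposition 4

**Lemma 2.** *Consider a stationary version of any range policy, optimal or not. If $d<0$, or if $m\le m_1$, then $\Pr\{y_0=a\}\ge c$. In the second case $c$ may depend on $m_1$. No tail condition is needed.*

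*Proof.* The dynamics give
$$(a-y_{n+1})^+\le\big((a-y_n)^+-X_n-U_{n+1}\big)^+,$$
$$(y_{n+1}-b)^+\le\big((y_n-b)^++X_n-U_{n+1}\big)^+,$$
$$(y_{n+1}-a)^+\le\big((y_n-a)^++X_n\big)^+.$$
Iterating backwards bounds each stationary variable by the supremum of the corresponding random walk, provided that walk has negative drift. This always holds for the first two, and it holds for the third if $d<0$. In either case, $\Pr\{|y_0-a|\le t_0\}\ge1/2$ for a constant $t_0>0$.

Choose $\delta>0$ with $\Pr\{-1/\delta\le X\le-\delta\}>0$, and let $j=\lceil t_0/\delta\rceil$. With a fixed positive probability, independently of $y_0$, all of $X_0,\dots,X_{j-1}$ lie in that interval and all of $U_1,\dots,U_j$ exceed $t_0+1/\delta$. If also $|y_0-a|\le t_0$, the first and third inequalities force $y_j=a$. ∎

**Lemma 3.** *Under (L), $\nu N(m)\le1$. If $d=0$, then also $\nu N(m+C)\ge1$.*

*Proof.* Suppose $\mathrm E\Phi(y+X,i)=\Phi(y,i)+\iota$ for all $y$ and $i\in\{0,1\}$. Stationarity gives
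$$\iota=\mathrm E[\Phi(z_0,\chi_0)-\Phi(y_0,\chi_0)]+\mathrm E[\Phi(z_1,\chi_0)-\Phi(z_1,\chi_1)].\tag{18}$$
Let $F(t)=(e^{\theta t}-1-\theta t)/|\theta d|$, or $F(t)=t^2/\sigma^2$ if $d=0$. Then $F$ is convex with minimum $F(0)=0$. Moreover, $\mathrm EF(t+X)=F(t)+1$ and $F(t)+F(-t)=N(t)$.

Take $\Phi(z,0)=F(z-a)$ and $\Phi(z,1)=F(z-b)$, so that $\iota=1$. The first term of (18), which we call $\Delta$, is nonnegative, because $y_0$ lies between $z_0$ and the nearest point of the range. A switch with overshoot $o$ contributes $F(\pm(m+o))-F(\pm o)\ge F(\pm m)$ to the second term. Hence $\nu N(m)\le1$.

Now let $d=0$. Overshoots have bounded conditional moments by (1), so
$$1\le\Delta+\nu\,(N(m)+Cm).\tag{19}$$
Let $\omega=\Pr\{z_0\notin[a,b]\}$ and $R(z)=\mathrm{dist}(z,[a,b])^2/\sigma^2$. By stationarity, $\Delta=\mathrm E[R(z_1)-R(y_0)]$. The conditional mean of this increment is at most $1$ if $y_0\notin[a,b]$, and at most $C\Pr\{z_1\notin[a,b]\mid y_0\}$ otherwise. Thus $\Delta\le C\omega$.

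Next apply (18) with $\Phi(z,0)=z-a$, $\Phi(z,1)=b-z$ and $\iota=0$. It gives
$$\mathrm E|y_0-z_0|=\mathrm E[m+2o;\ \chi_0\ne\chi_1]\le C(m+1)\nu .$$
If $z_0<a$, then $y_0\le a$ and $|y_1-z_1|\ge\min(X_0^-,U_1)$. With the mirror statement, this gives $\mathrm E|y_1-z_1|\ge c\,\omega$. Therefore $\Delta\le C(m+1)\nu$, and (19) yields $1\le\nu N(m+C)$. ∎

*Proof of Proposition 4.* If $\chi_0=1$, then $y_0\ge a$. If $\chi_0=0$, then $y_0\le b$. So (6) and (14) give
$$w\nu\le\kappa\le(w+C\Lambda_-+C\Lambda_+)\,\nu.\tag{20}$$

Suppose $m\le m_0$. Then (7) and Lemmas 1 and 2 give $\kappa\ge c\Lambda_-$. With (20) and Proposition 2(b), we obtain $\kappa\asymp\Lambda_\pm\ge c\,c_e$. Both $m$ and $\hat m(\kappa)$ are therefore $O(1)$.

Suppose $m\ge m_0$ and $d=0$. Proposition 2(a) gives $\Lambda_\pm\le Cw/m$. By (20) and Lemma 3,
$$\frac{N(m)}{1+C/m}\le\frac w\kappa\le N(m+C).$$
Taking square roots gives $m=\hat m(\kappa)+O(1)$.

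Suppose $m\ge m_0$ and $d<0$. Then (20), Proposition 2(a) and Lemma 3 give $\kappa\le Cwe^{-\theta m}$. Conversely, (7), Lemmas 1 and 2, and Proposition 2(a) give $\kappa\ge c\Lambda_-\ge cwe^{-\theta m}$. Again $m=\hat m(\kappa)+O(1)$. The case $d>0$ is the mirror image.

Finally, $\kappa\le Cc_e$ whenever $m\ge m_0$. So in all cases $\Lambda_\pm\asymp(c_e+\kappa)/L_\pm(m)$. Taking logarithms gives the formulas for $a$ and $h$, since $a,h\ge0$ and $\ln L_\pm$ are Lipschitz. ∎

## Appendix E: Proof of Corollary 2

Consider a policy with the single target $a=b$. Every limit point of its time-averaged state distributions is stationary, and its expected stage cost is continuous in the state. It therefore suffices to bound its stationary cost.

Put $r=y_1-z_1$, so that $\mathrm Er=-d$. Since $\mathrm{cost}_p\ge\mathrm{cost}_e$ and $\mathrm{cost}_e$ is subadditive, the operating cost is at least
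$$\mathrm E\,\mathrm{cost}_e(r)=g_\infty+w\min(\mathrm Er^+,\mathrm Er^-).$$
On $\{y_0=a\}$ we have $r^\pm\ge\min(X_0^\mp,U_1)$. By Lemma 2, the operating cost is at least $g_\infty+c\,c_e$.

It is also at least $g(B)$. Let $B_1=B_c+B_0$. The optimal width at $B_1$ is $O(1)$ by Theorem 1, so $\kappa(B_1)\ge c\,c_e$ by Proposition 4. Then (5) gives $g(B)\ge g_\infty+c\,c_e(B_1-B)^+$.

Averaging the two bounds, the operating cost is at least $g_\infty+c_1c_e(1+(B_1-B)^+)$ for a constant $c_1$. If $\lambda\le c_1c_e$, every single-target design thus has total cost at least
$$g_\infty+\lambda B_1+c_1c_e.\tag{21}$$

We now bound the optimum. First, $g(B)\to g_\infty$ as $B\to\infty$ at fixed prices. By symmetry, assume $d\le0$. Theorem 1 gives $a\to\infty$, so (17) gives $\mathrm E|v(a+X)-\beta_1|=2A(a)\to0$. By (12) and dominated convergence,
$$|g(B)+\beta_1d|\le\mathrm E\big[|X|\,|v(a+X)-\beta_1|\big]\to0 .$$

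For $t\ge C$, Theorem 1 gives $m(B_1+t)\ge ct$. As $N(t)\ge ct^2$, Proposition 4 gives $\kappa(B_1+t)\le Cc_e/t^2$. Summing the inequality $g(B)-g(B+1)\le\kappa(B)$ yields $g(B_1+t)\le g_\infty+Cc_e/t$.

Fix a large constant $t$ with $C/t\le c_1/4$, and let $\epsilon=c_1/(4t)$. For $\lambda\le\epsilon c_e$, the minimum in (2) is at most $g_\infty+\lambda B_1+c_1c_e/2$. Comparison with (21) completes the proof. ∎

## Appendix F: Proof of Theorem 3

We use two published facts.

1. Tails in $\mathcal S^*$ satisfy $\tilde F(t+y)\sim\tilde F(t)$, locally uniformly in $y$. The class is preserved by scaling and by tail equivalence up to a constant factor [9].
2. Let a random walk have steps $\xi$ with negative mean and right tail in $\mathcal S^*$, and let $\rho$ be a stopping time with finite mean. Then its maximum up to time $\rho$ exceeds $t$ with probability asymptotic to $\mathrm E\rho\cdot\Pr\{\xi>t\}$ [15].

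Suppose $m(B^*)$ stays bounded along a sequence $c_p\to\infty$. Work at the regular capacity $B=B^*+B_0$. There $m$ is still bounded, and $\kappa\le\lambda$ by (8). By (7) and Lemma 2, $A(a)$ is bounded along the sequence.

*Step 1: a limiting marginal value.* Put $\tilde v(t)=v(a+t)-v(a)$. This function is nonincreasing and vanishes at $0$. Also $\mathrm E\tilde v(X)=0$, and $\mathrm E|\tilde v(X)|=2A(a)$ is bounded. Since $X$ is unbounded in both directions, the functions $\tilde v$ are locally uniformly bounded.

As $w_\pm\to\infty$, this forces $a,h\to\infty$. So eventually $u(a)=v(a)=\beta_1$ and $u(b)=\beta_2$. By Helly's theorem, pass to a subsequence on which $\tilde v\to\phi$ pointwise and $m\to m_\infty$. Fatou's lemma gives $\mathrm E|\phi(X)|<\infty$. Let $\delta=\mathrm E\phi(X)$.

Let $\mu=-d\tilde v$, and let $F_X$ be the distribution function of $X$. Then
$$u(a+y)-\beta_1=-\int\big[F_X(t)-F_X(t-y)\big]\mu(dt),\qquad\int\min(F_X,1-F_X)\,d\mu\le2A(a).$$
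The kernel in the first integral is continuous. By fact 1, it is $o(\min(F_X,1-F_X))$ as $|t|\to\infty$, uniformly for bounded $y$. Since $\mu\to-d\phi$ vaguely,
$$u(a+y)-\beta_1\to\mathrm E\phi(y+X)-\delta\quad\text{locally uniformly in }y.\tag{22}$$
Let $U'=\min(U,r)$, with $r$ so large that $\mathrm EU'>|d|$. Since $u$ is nonincreasing, (13) remains true with $U'$ in place of $U$.

*Step 2: the case $\delta\ge0$.* Passing to the limit in the first inequality of (13), by (22), gives
$$\phi^+(t)\le\mathrm E\phi^+(t+U'+X)\qquad(t\in\mathbb R).$$
Start a walk $W$ with steps $U'+X$ at $t<0$, and stop it at the first time $\rho$ with $W_\rho\ge0$. Then $\mathrm E\rho<\infty$ and $\phi^+(W_\rho)=0$. Facts 1 and 2, applied to the steps $-(U'+X)$, give a constant $C_t$ such that
$$\Pr\Big\{\min_{n\le\rho}W_n<-x\Big\}\le C_t\Pr\{X<-x\}\qquad(x\ge0).$$
As $\phi^+$ is nonincreasing, $\mathrm E\max_{n\le\rho}\phi^+(W_n)\le C_t\,\mathrm E\phi^+(X)<\infty$. Optional stopping therefore applies and yields $\phi^+(t)=0$.

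Thus $\phi\le0$ everywhere. Since $\phi\le-w$ to the right of $m_\infty$, we get $\delta<0$, a contradiction.

*Step 3: the case $\delta<0$.* The function $\varphi=(-w-\phi)^+$ vanishes to the left of $m_\infty$. The mirror image of (13), together with (22), gives $\varphi(t)\le\mathrm E\varphi(t-U'+X)$. Repeat Step 2 for the walk with steps $X-U'$, stopped on falling below $m_\infty$. It shows that $\varphi\equiv0$.

Hence $\phi\ge-w$, and $\mathrm E\phi(m_\infty+X)-\delta>-w$. By (22), however, this quantity is the limit of $u(b)-\beta_1=-w$. This is again a contradiction. ∎

## Appendix G: Proof of Proposition 5

A direct calculation gives $\mathrm Ee^{\theta X}=1$, $\eta+\theta=kp_{-1}$ and $1/\eta-\theta=kp_1$. Take any $m>0$ for which (10) gives $a,h>0$, and put $b=a+m$ and $B=b+h$.

The function $\ell(x)=\beta_1-w\,s(x-a)/s(m)$ is harmonic for the walk with steps $X$. Let $v=[\ell]_{\beta_2}^{\beta_1}$ on $[0,B]$, with the prescribed values outside.

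Overshoots below $a$ and above $b$ are exponential, with rates $\eta$ and $1/\eta$. Given a jump below $a$, the conditional means of $v-\beta_1$ and $\ell-\beta_1$ are
$$w_-e^{-\eta a}\quad\text{and}\quad\frac w{kp_{-1}s(m)}.$$
Given a jump above $b$, those of $\beta_2-v$ and $\beta_2-\ell$ are
$$w_+e^{-h/\eta}\quad\text{and}\quad\frac{we^{\theta m}}{kp_1s(m)}.$$
By (10), both pairs agree. Hence $u=\ell$ on $[a,b]$, and $\mathcal Tv=[u]_{\beta_2}^{\beta_1}=v$ on $[0,B]$. By Remark 1, $v$ is the unique fixed point. Its range is $[a,b]$, and $B$ is regular.

Equation (12) at $y=a$ gives $g=-\beta_1d+kA(a)=-\beta_1d+w/s(m)$. From (10), $dB/dm=1+(e^{\theta m}/\eta+\eta)/s(m)$. Thus $g$ is differentiable, and (5) gives
$$\kappa=-g'(B)=\frac{we^{\theta m}}{s(m)\big(s(m)+e^{\theta m}/\eta+\eta\big)}.$$
The right side decreases strictly from $\infty$ to $0$ on $m>0$, and it equals $\lambda$ exactly when (9) holds. By (8), applied on both sides of the corresponding capacity, that capacity is the unique minimizer of (2). ∎
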